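\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathcal T}
\newcommand{\D}{\mathcal D}
\newcommand{\Z}{\mathcal Z}
\newcommand{\err}{\mathrm{err}}

\title{Beyond Supervision: The Exact Limits of Cooperative Learning in Multidirectional Associative Memories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Layers of a hetero-associative network trained on data of different quality have been observed to help one another. We determine how much help is possible when examples carry no labels. We consider any fixed arrangement of layers of size of order $N$, with $K\to\infty$ random binary archetypes and $K=O(N)$. We work in the critical regime where the dataset entropies are finite and the squared quality of the examples is of order $\log K/N$.

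One explicit potential governs the problem. Away from ties, its global maximum gives the smallest error that any estimator can reach in each layer. For the three-directional memory this yields a sum rule: either all layers learn as well as with a teacher, or none learns anything. A polynomial-time Hebbian protocol reaches the first local maximum of the potential and, again away from ties, no learner making $\exp(K^c)$ statistical queries does better. Without labels or clean data, this local maximum is trivial. However, if an architecture with a unique optimum is spread along a ring with wide enough windows, one clean layer of $O(\log N)$ neurons lets the Hebbian protocol reach that optimum in every layer. Replica symmetry is never assumed.
\end{abstract}

\section{Introduction}

Since the work of Hopfield \cite{Hop}, associative memories have been a testing ground for the idea that a system can do what none of its parts can. Kosko's bidirectional memory \cite{Kosko} and the three-directional associative memory (TAM) \cite{TAM} take this idea one level up: the parts are whole layers, each holding its own view of a common set of archetypes. Alessandrelli, Barra, Ladiana, Lepre and Ricci-Tersenghi \cite{source,long} trained the TAM on noisy examples with the Hebbian rules of \cite{sup}. Within replica symmetry, they found that layers fed with datasets of different entropy share one retrieval region. They called this \emph{cooperativeness}, and suggested that it matters most when data are poor or scarce.

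That analysis fixes the formula for the couplings in advance. So do the semi-supervised theory of \cite{semi}, the chains of networks of \cite{CV}, and the recent solution of the Hopfield model \cite{HopFE}. It leaves open how much layers can gain from each other under \emph{any} way of learning. Can they make up for the absence of a teacher? Can they do so efficiently? How much clean data does it take?

We answer these questions for the data model of \cite{source}, with hidden labels, in the critical regime \eqref{eq:scale} below. Theorem~\ref{thm:it} gives the optimal error of every layer. Theorem~\ref{thm:alg} gives the error of a Hebbian protocol in which the network labels its own examples, and a matching lower bound for statistical-query learners. The two limits can be as far apart as possible: supervised performance on one side, and no learning on the other. Theorem~\ref{thm:ring} shows that cooperation closes this gap. On a ring, a single clean layer starts a wave of learning that carries every noisy layer to the statistical optimum.

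With one dataset, our problem is high-dimensional clustering. For Gaussian mixtures with a fixed number of clusters, the phase diagram was predicted in \cite{Les} and the optimal error was established in \cite{Mio}. For many clusters, \cite{Banks} and \cite{EGV} locate the statistical threshold up to constant factors, and \cite{EGV} proves low-degree hardness. Here we obtain exact thresholds and errors with as many clusters as dimensions, for any arrangement of views. The jumps we find are all-or-nothing transitions in the sense of \cite{NZ}, and our upper bound on the likelihood follows the strategy of \cite{EK} of fixing the overlap with the truth. Letting one view label the data of another is the idea of co-training \cite{BM}, and the effect of a few labels on a hard phase was studied in \cite{ZMZ}.

The wave is an instance of \emph{threshold saturation}, known from coding and compressed sensing \cite{KRU,KMSSZ,RHV} and used as a proof device for rank-one estimation in \cite{BDM}. The shift argument of Appendix~\ref{app:ring} is adapted from \cite{YJNP}. To our knowledge, saturation by a Hebbian rule, and the sharp statistical and query limits on its two sides, are new.

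\section{The Optimal and the Self-labelling Hebbian protocols}

We consider a fixed finite set of layers. Layer $A$ has $N_A$ neurons and $K$ archetypes $\xi^A_\mu$, whose entries $\xi_{i\mu}$ are independent uniform signs. There is a fixed finite family $\D$ of datasets. Each dataset $S$ is seen by some of the layers, and we write $A\in S$ if $A$ is one of them.

Dataset $S$ contains $KM_S$ examples. Each example $e$ has an independent uniform label $z_e\in\{1,\dots,K\}$. For each neuron $i$ of each layer $A\in S$ it shows a sign $\eta_{ei}$. Given $\xi$ and $z$ these signs are independent, with
\begin{equation}
\mathbb P(\eta_{ei}=\pm\xi_{i,z_e})=\frac{1\pm r_A}{2}.
\end{equation}
We write $r_i=r_A$ for $i$ in layer $A$. The labels are revealed for the datasets in a family $\T_0\subseteq\D$, possibly empty, which we call \emph{supervised}. The other labels are hidden, and all parameters are known. The TAM has three layers and one dataset, seen by all three.

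The thermodynamic limit is taken with
\begin{equation}\label{eq:scale}
K\to\infty,\quad K=O(N),\quad \frac{N_A}{N}\to\lambda_A,\quad
\frac{r_A^2N}{\log K}\to\kappa_A,\quad \frac{M_S\log K}{N}\to m_S,
\end{equation}
where all the limits are positive and finite. This includes the high-storage regime $K=\gamma N$. The scale of $r_A$ is the one at which the information in an example is comparable to the entropy $\log K$ of its label. The scale of $M_S$ keeps the dataset entropy $\rho_A=(1-r_A^2)/(M_Sr_A^2)$ of \cite{source} finite. The pair entropy $\rho_{AB}$, which controls the unsupervised Hebbian couplings there, diverges like $N/\log K$.

A \emph{clean layer} is one extra layer, exempt from \eqref{eq:scale}, with a fixed quality $r_0>0$ and $N_0=\lceil40r_0^{-4}\log N\rceil$ neurons. It makes the datasets that it sees supervised. Indeed, the overlap of two examples on this layer has mean $r_0^2N_0$ if their labels agree, and mean $0$ otherwise. There are $O(N^4)$ pairs, so by Hoeffding's inequality, thresholding at $r_0^2N_0/2$ recovers all their labels up to a common permutation, with probability tending to one. Conversely, given these labels, the clean layer is independent of everything else.

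Archetypes can only be identified up to their order, so we measure the error of an estimator $\hat\xi$ in layer $A$ by
\begin{equation}
\err_A=\E\min_{\pi}\frac1{KN_A}\sum_{\mu=1}^K\|\hat\xi^A_{\pi(\mu)}-\xi^A_\mu\|^2,
\end{equation}
where $\pi$ runs over permutations. The estimator $\hat\xi=0$ has error $1$. With $g$ a standard Gaussian, set
\begin{equation}
q(x)=\E\tanh(x+\sqrt x\,g),\qquad
\psi(x)=\E\log\cosh(x+\sqrt x\,g)-\frac x2 .
\end{equation}
It is classical that $\psi(0)=q(0)=0$, $\psi'=q/2$ and $0<q'\le1$ \cite{GWSV}. With a teacher, the optimal error at dataset entropy $\rho$ is $1-q(1/\rho)$.

For $\T_0\subseteq\T\subseteq\D$, we define
\begin{equation}\label{eq:U}
x_A(\T)=\kappa_A\sum_{S\in\T,\,S\ni A}m_S,\qquad
U(\T)=\sum_A\lambda_A\psi\big(x_A(\T)\big)-\sum_{S\in\T\setminus\T_0}m_S .
\end{equation}
Thus $1/x_A(\T)$ is the entropy of the data that $\T$ offers to layer $A$. The potential $U$ is the information gained by grouping the examples of $\T$ correctly, minus the cost of their hidden labels. Since $\psi$ is convex, $U(\T\cup\T')+U(\T\cap\T')\ge U(\T)+U(\T')$. Hence $U$ has a smallest maximizer $\T_-$ and a largest maximizer $\T_+$.

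\begin{theorem}[The statistical limit]\label{thm:it}
Under \eqref{eq:scale}, every estimator satisfies
\[
\liminf\err_A\ge1-q\big(x_A(\T_+)\big)
\]
in every layer $A$. Some estimator satisfies $\err_A\to1-q(x_A(\T_-))$ in all layers.
\end{theorem}

When the maximizer is unique, the optimal learner therefore performs as if a teacher had labelled the datasets in it and all the others had been discarded. For the TAM there are only two families to compare.

\begin{corollary}[Cooperativeness]\label{cor}
Consider three layers and one unsupervised dataset with $M$ examples per archetype on average. Assume \eqref{eq:scale}, with $M\log K/N\to m$ and limiting entropies $\rho_A=1/(\kappa_Am)$. If
\begin{equation}\label{eq:sum}
\lambda_1\psi(1/\rho_1)+\lambda_2\psi(1/\rho_2)+\lambda_3\psi(1/\rho_3)>m,
\end{equation}
the optimal error of every layer $A$ tends to its supervised value $1-q(1/\rho_A)$. If the reverse strict inequality holds, it tends to $1$ in every layer.
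\end{corollary}

The layers share one learning threshold, however different their entropies are. On its own, layer $A$ would have the threshold $\lambda_A\psi(1/\rho_A)=m$. So three layers that individually learn nothing can together match a teacher. Every term of \eqref{eq:sum} is positive, so in optimal learning the better layer pays nothing for the help it gives.

The estimator of Theorem~\ref{thm:it} searches over all labellings. We now turn to what a network can do efficiently. The \emph{self-labelling Hebbian protocol} keeps a family $\T$ of labelled datasets, initially $\T_0$, with assigned labels $\hat z$. It stores the class sums of supervised Hebbian learning, passed through a sigmoid:
\begin{equation}\label{eq:hebb}
\hat\xi_{i\mu}=\tanh\Big(\theta_i\sum_{e:\ \hat z_e=\mu}\eta_{ei}\Big),
\qquad\theta_i=\operatorname{artanh}r_i .
\end{equation}
The sum runs over the examples of $\T$ that neuron $i$ sees. Define
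\begin{equation}
\sigma_S(\T)=\frac12\sum_{A\in S}\lambda_A\kappa_A\,q\big(x_A(\T)\big).
\end{equation}
If some $S\notin\T$ has $\sigma_S(\T)>1$, each of its examples receives the label $\mu$ with the largest field
\begin{equation}\label{eq:field}
H_\mu=\sum_i\Big(r_i\hat\xi_{i\mu}\eta_{ei}-\tfrac12r_i^2\hat\xi_{i\mu}^2\Big).
\end{equation}
Then $S$ joins $\T$ and \eqref{eq:hebb} is updated. As $\sigma_S$ is increasing, the protocol stops at a family $\T_H$ that does not depend on the order of the steps. The quantity $\sigma_S-1$ is the slope of $U$ when a small amount of $S$ is added to $\T$. In this sense $\T_H$ is the first local maximum of the potential.

To show that this is the right stopping point we use the standard model of statistical queries \cite{FGRVX}. A query is a dataset $S$ and a function $\varphi$ of one example of $S$, with values in $[0,1]$. If $p$ is the mean of $\varphi$ given $\xi$, an admissible oracle of precision $n_*$ returns any number within
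\[
\max\Big\{1/n_*,\ \sqrt{p(1-p)/n_*}\Big\}
\]
of $p$. This is the accuracy of an average over $n_*$ examples. The model abstracts methods that use the data through averages, such as Hebbian rules, power iteration, expectation--maximization and gradient descent. Let $n$ be the total number of examples.

\begin{theorem}[The Hebbian limit]\label{thm:alg}
Assume \eqref{eq:scale}.
\begin{enumerate}
\item[(a)] The self-labelling Hebbian protocol runs in polynomial time and satisfies $\err_A\to1-q(x_A(\T_H))$ in every layer.
\item[(b)] Suppose that $\sigma_S(\T_H)\ne1$ for all $S\notin\T_H$. There is $c>0$ with the following property. Give a learner all examples of $\T_H$ with their true labels. Allow it $\exp(K^c)$ adaptive queries of precision $K^cn$ on the other datasets, and unlimited computation. Then, for some admissible oracle, $\liminf\err_A\ge1-q(x_A(\T_H))$ in every layer.
\end{enumerate}
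\end{theorem}

The precision in (b) corresponds to polynomially more examples than are available. If $\T_0$ is empty then so is $\T_H$, and such a learner learns nothing, however large the margin in \eqref{eq:sum}.

We now arrange the same resources differently. Take an architecture with no supervised dataset, and fix integers $L\ge w$. Its \emph{ring version} has layers $(A,t)$ and datasets $(S,t)$, with $t\in\mathbb Z/L\mathbb Z$. Layer $(A,t)$ has parameters $\lambda_A/w$ and $\kappa_A$. Dataset $(S,t)$ has parameter $m_S/w$ and is seen by the layers $(A,t+j)$ with $A\in S$ and $0\le j<w$. Every example keeps its length and quality, and every neuron sees as many examples as before.

\begin{theorem}[One clean layer is enough]\label{thm:ring}
Assume \eqref{eq:scale}. Suppose that the potential of the original architecture has a unique maximizer $\T_*$, whose value exceeds all the others by at least $\Delta>0$. Put $e_A=1-q(x_A(\T_*))$, and let
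\begin{equation}\label{eq:w}
L\ge w>\frac1{4\Delta}\sum_A\lambda_A\,x_A(\T_*)^2 .
\end{equation}
\begin{enumerate}
\item[(a)] In the ring, the optimal error of layer $(A,t)$ tends to $e_A$. The learners of Theorem~\ref{thm:alg}(b) have limiting error at least $1$ in every layer.
\item[(b)] Let one clean layer see the datasets at $w-1$ consecutive positions. Then the self-labelling Hebbian protocol has limiting error at most $e_A$ in \emph{every} layer $(A,t)$. No estimator has limiting error below $e_A$, except at a set of at most $w^2\Delta^{-1}\sum_Sm_S$ positions $t$.
\end{enumerate}
\end{theorem}

The number of exceptional positions does not depend on $L$. Away from them, the clean layer adds nothing to what can be learned in principle. It does, however, make all of it accessible to a Hebbian rule.

The mechanism is easiest to see when the original architecture has one layer, with $\lambda=1$, and one dataset. Put $x=\kappa m$. The first unlabelled dataset of the ring is seen by layers that have already met $0,1,\dots,w-1$ labelled datasets. The wave therefore advances when the first of the following conditions holds, while the second is the statistical threshold:
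\[
\frac\kappa2\cdot\frac1w\sum_{j=0}^{w-1}q\Big(\frac{jx}w\Big)>1,
\qquad\qquad
\frac\kappa2\cdot\frac1x\int_0^xq(y)\,dy>1 .
\]
The Hebbian threshold is a Riemann sum for the statistical one. The case $w=3$ is a ring of overlapping TAMs.

\section{Conclusion}

In the critical regime \eqref{eq:scale}, cooperation between layers has two exact effects. Statistically, the layers share the cost of the missing labels. In the TAM this produces a common threshold and the sum rule \eqref{eq:sum}. Computationally, a layer that has learned can teach its neighbours. On a ring with wide enough windows, logarithmically many clean neurons then take a Hebbian rule from no learning to the best performance that the noisy data allow.

These results concern the inference of the archetypes, and do not determine the equilibrium phase diagram of the fixed Hebbian Hamiltonians of \cite{source}. The architecture is kept fixed as $N\to\infty$. Computational hardness is proved within the statistical-query model only.

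\appendix

\section{Preliminaries and proof of Theorem \ref{thm:alg}(a)}

Constants $C,c>0$ depend only on the architecture and on the bound for $K/N$, and may change from line to line. Put $M=N/\log K$ and $r=\max_Ar_A$. Then
\begin{equation}\label{eq:orders}
r^2M=O(1),\qquad n=O(KM),\qquad nr^2=O(K),\qquad r^2\le C\log K/K .
\end{equation}
Clipping to $[-1,1]$ reduces the error, so we assume that all estimators take values there. We condition on their internal randomness.

A labelling is \emph{balanced} if each label occurs $(1\pm M^{-1/3})M_S$ times in each dataset $S$. By Chernoff's bound, $z$ is balanced outside an event of probability smaller than any power of $1/N$. Since $K=O(N)$, the matrix $\xi=(\xi_{i\mu})$ satisfies $\|\xi\|_{\rm op}\le C\sqrt N$, both in expectation and with probability tending to one.

Suppose that neuron $i$ sees $k$ examples of the archetype $\mu$, and put $h=\theta_i\sum_e\eta_{ei}$. For a sign $s$,
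\begin{equation}\label{eq:factor}
\prod_e(1+r_is\,\eta_{ei})=W(1+s\tanh h),\qquad W=(1-r_i^2)^{k/2}\cosh h .
\end{equation}
So $\tanh h$ is the posterior mean of $\xi_{i\mu}$. If $kr_i^2\to x$, then $\xi_{i\mu}h$ converges in law to $x+\sqrt xg$ and has bounded second moment. Hence, uniformly for bounded $kr_i^2$,
\begin{equation}\label{eq:one}
\E\log W=\psi(kr_i^2)+o(1),\qquad
\E[\xi_{i\mu}\tanh h]=\E\tanh^2h=q(kr_i^2)+o(1).
\end{equation}

\begin{lemma}\label{lem:stab}
Fix $\T$ and a layer $A$. Let $\hat\xi(z')$ be \eqref{eq:hebb} computed with labels $z'$. With probability tending to one, the following holds for all $\varepsilon$ and $z'$. If $z'$ differs from $z$ on at most $\varepsilon KM$ examples seen by $A$, then
$\|\hat\xi^A(z')-\hat\xi^A(z)\|_F^2\le C\varepsilon NK$.
\end{lemma}

\begin{proof}
There are at most $(en/M)^M=e^{O(N)}$ sets $B$ of at most $M$ examples. Apply Hoeffding's inequality, with a union bound over these sets and over a $\frac12$-net of the unit sphere. With probability tending to one, every such set of examples seen by $A$ satisfies
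\[
\Big\|\sum_{e\in B}(\eta^A_e-r_A\xi^A_{z_e})\Big\|\le C\sqrt{|B|N}.
\]
By \eqref{eq:orders}, this gives $\|\theta_A\sum_{e\in B}\eta^A_e\|^2\le CN|B|/M$.

Let $k_\mu$ be the number of examples that enter or leave class $\mu$. If $k_\mu\le M$, then $\|\hat\xi^A_\mu(z')-\hat\xi^A_\mu(z)\|^2\le CNk_\mu/M$, because $\tanh$ is Lipschitz. If $k_\mu>M$, the same bound holds because $\tanh$ is bounded. Finally $\sum_\mu k_\mu\le2\varepsilon KM$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alg}(a)]
We show by induction on the steps that the fraction of wrong labels tends to zero in probability. Lemma~\ref{lem:stab} and \eqref{eq:one} then give the stated error. The running time is clearly polynomial.

Suppose that the claim holds for $\T$, and let $\sigma=\sigma_S(\T)>1$. Let $\bar\xi$ be \eqref{eq:hebb} computed with the true labels of $\T$. Given $z$, different neurons are independent. By \eqref{eq:one} and Hoeffding's inequality, uniformly in $\mu\ne\nu$ and in probability,
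\[
\frac{\|\bar\xi^A_\nu\|^2}{N_A}\to q(x_A(\T)),\qquad
\frac{\langle\bar\xi^A_\nu,\xi^A_\nu\rangle}{N_A}\to q(x_A(\T)),\qquad
\frac{\langle\bar\xi^A_\mu,\xi^A_\nu\rangle}{N_A}\to0 .
\]
Lemma~\ref{lem:stab} gives $\|\hat\xi-\bar\xi\|_F^2=o(NK)$. Therefore
\[
\sum_{\mu,\nu}\langle\hat\xi^A_\mu-\bar\xi^A_\mu,\xi^A_\nu\rangle^2
\le\|\xi\|_{\rm op}^2\|\hat\xi-\bar\xi\|_F^2=o(N^2K).
\]
So, for all but $o(K)$ labels $\nu$, the three limits also hold for $\hat\xi$, uniformly in $\mu\ne\nu$.

Given $\xi$, the examples of $S$ are independent of $\hat\xi$. Take one whose label $\nu$ is not exceptional. Its field $H_\nu$ has mean $(\sigma+o(1))\log K$ and variance $O(\log K)$. For $\mu\ne\nu$, Hoeffding's lemma gives
\[
\E e^{H_\mu}\le\exp\Big(\sum_ir_i^2\hat\xi_{i\mu}\xi_{i\nu}\Big)=K^{o(1)} .
\]
By the inequalities of Chebyshev and Markov, with probability tending to one,
\[
H_\nu>\tfrac{1+\sigma}2\log K>\max_{\mu\ne\nu}H_\mu .
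\]
The example is then labelled correctly, which completes the induction.
\end{proof}

\section{Proof of Theorem \ref{thm:it}}

Let $n'$ be the number of unsupervised examples. Below, $z'$ ranges over the labellings that agree with $z$ on the supervised examples. With $\xi'$ an independent copy of $\xi$, put
\[
Z(z')=\E_{\xi'}\prod_{e,i}\big(1+r_i\xi'_{i,z'_e}\eta_{ei}\big),\qquad
\Z=K^{-n'}\sum_{z'}Z(z').
\]
Then $\Z$ is the density of the examples, given the revealed labels, with respect to uniform signs. In particular $\E\log\Z$ is a relative entropy.

\begin{proposition}\label{prop:free}
Under \eqref{eq:scale}, $\ \E\log\Z/(NK)\to U_*:=\max_\T U(\T)$.
\end{proposition}

\begin{proof}
Since $|\log\Z|$ is bounded by a power of $N$, unbalanced $z$ contribute negligibly.

For the lower bound, discard the datasets outside a family $\T$. This can only decrease the relative entropy. Then keep only the term $z'=z$. By \eqref{eq:one}, the result is $NK\,U(\T)+o(NK)$.

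For the upper bound, condition on a balanced $z$ and fix $\delta\in(0,1)$. The \emph{cells} of a labelling $z'$ are the sets $\{e:z_e=\nu,\ z'_e=\mu\}$. We call $\nu$ the class of the cell and $\mu$ its new label. A cell is \emph{large} if it has at least $\delta M$ examples or contains a supervised example. The \emph{skeleton} $\Gamma$ of $z'$ is the list of its large cells with their new labels. The remaining examples are called \emph{dust}, and they are all unsupervised.

Each class has at most $C/\delta$ large cells. So the number of skeletons is at most
\[
(C/\delta)^n\,K^{CK/\delta}=e^{o(NK)} .
\]
For each skeleton that occurs, put
\[
F_\Gamma=\log\Big(K^{-n'}\sum_{z'\text{ with skeleton }\Gamma}Z(z')\Big).
\]

\emph{Step 1: concentration.} Changing one $\eta_{ei}$ changes $F_\Gamma$ by at most $3r$. There are $O(nN)$ such variables, and $nNr^2=O(NK)$. Changing one $\xi_{i\nu}$ changes the conditional laws of $O(M)$ of them, each by at most $r$ in total variation. It therefore changes $\E[F_\Gamma\mid\xi]$ by $O(Mr^2)=O(1)$. McDiarmid's inequality, applied first given $\xi$ and then to $\xi$, yields
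\[
\mathbb P(|F_\Gamma-\E F_\Gamma|>y)\le4e^{-cy^2/(NK)} .
\]
Consequently, in probability and in expectation,
\begin{equation}\label{eq:unif}
\max_\Gamma|F_\Gamma-\E F_\Gamma|=o(NK).
\end{equation}
The same tail bound holds for $\log Z(z)$.

\emph{Step 2: the dust.} We use Jensen's inequality to move the expectation over the dust examples inside the logarithm. For fixed $\xi,\xi'$ and $z'$, the mean of the dust factors is
\[
\prod_{e\text{ dust}}\prod_i\big(1+r_i^2\xi'_{i,z'_e}\xi_{i,z_e}\big)
\le\exp\Big(\sum_A\langle\xi^AB^A,\xi'^A\rangle_F\Big).
\]
Here $B^A_{\nu\mu}$ is $r_A^2$ times the number of dust examples seen by $A$ in the cell $(\nu,\mu)$. These entries are at most $C\delta$ and their sum is at most $CK$, so $\|B^A\|_F^2\le C\delta K$. The exponent is thus at most $C\sqrt{NK}\,\|\xi\|_{\rm op}\sqrt{\delta K}$, uniformly in $\xi'$ and $z'$.

Each dust example has at most $K$ possible labels. It follows that
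\begin{equation}\label{eq:dust}
\E F_\Gamma\le\E\log Z_\Gamma-n'_\Gamma\log K+C\sqrt\delta\,NK,
\end{equation}
where $Z_\Gamma$ is $Z(z')$ restricted to the examples of $\Gamma$, and $n'_\Gamma$ counts the unsupervised ones among them.

\emph{Step 3: the large cells.} Apply \eqref{eq:factor} to each neuron $i$ and each large cell $\omega$. With $s$ a uniform sign,
\[
Z_\Gamma=\prod_{i,\omega}W_{i\omega}\ \prod_{i,\mu}\E_s
\prod_{\omega\text{ with new label }\mu}(1+s\tanh h_{i\omega}).
\]
Cells with the same new label have distinct classes, so their variables $\tanh h_{i\omega}$ are independent and centered. Each factor of the second product therefore has mean one, and its logarithm has nonpositive mean.

Let $a_{\omega,S}$ be the fraction of the examples of $S$ in the class of $\omega$ that lie in $\omega$. For $a\in[0,1]^\D$, put
\[
u(a)=\sum_A\lambda_A\psi\Big(\kappa_A\sum_{S\ni A}a_Sm_S\Big)-\sum_{S\notin\T_0}a_Sm_S .
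\]
By \eqref{eq:one} and \eqref{eq:dust}, uniformly in $\Gamma$,
\begin{equation}\label{eq:cells}
\frac{\E F_\Gamma}{NK}\le\frac1K\sum_{\omega\in\Gamma}u(a_\omega)+C\sqrt\delta+o(1).
\end{equation}
Let $a^\nu$ be the sum of the $a_\omega$ over the large cells of class $\nu$. It lies in $[0,1]^\D$, and its supervised coordinates equal one. Since $\psi$ is convex and $\psi(0)=0$, the function $u$ is superadditive and convex. Its values at the vertices of this face of the cube are those of $U$. Hence
\begin{equation}\label{eq:class}
\sum_{\omega\text{ of class }\nu}u(a_\omega)\le u(a^\nu)\le U_* .
\end{equation}
We have $\Z=\sum_\Gamma e^{F_\Gamma}$. Combine \eqref{eq:unif}, \eqref{eq:cells} and \eqref{eq:class}, and let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:it}]
Fix an estimator and a layer $A$. Add a fresh supervised dataset, seen only by $A$, with parameter $\varepsilon/\kappa_A$. Let $\Z^+$ be the density of the enlarged data. Then $\Z^+/\Z$ is the conditional density of the new examples, given their labels and the old data.

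Another probability density for the new examples, built from the same information, is
\[
D=\frac1{K!}\sum_\pi\ \prod_{e\text{ new}}\ \prod_{i\in A}\big(1+r_A\hat\xi_{i,\pi(z_e)}\eta_{ei}\big).
\]
By Gibbs' inequality, $\E\log(\Z^+/\Z)\ge\E\log D$. We keep only the permutation that attains the minimum in $\err_A$. It is a function of $\xi$ and the old data.

If a sign $\eta$ has mean $r_As$, with $s=\pm1$, and if $|y|\le1$, then
\[
\E\log(1+r_Ay\eta)=\tfrac12r_A^2\big(1-(y-s)^2\big)+O(r^4).
\]
Since $\log K!=o(NK)$, we obtain
\[
\frac{\E\log\Z^+-\E\log\Z}{NK}\ge\frac{\lambda_A\varepsilon}2(1-\err_A)-o(1).
\]
By Proposition~\ref{prop:free}, the left side tends to
\[
\max_\T\Big\{U(\T)+\lambda_A\big[\psi(x_A(\T)+\varepsilon)-\psi(x_A(\T))\big]\Big\}-U_* .
\]
For small $\varepsilon$ this maximum is attained at a maximizer of $U$, and hence, by convexity, at $\T_+$. Divide by $\varepsilon$, let $\varepsilon\to0$, and use $\psi'=q/2$.
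\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:it}]
Discard the datasets outside $\T_-$. Now $\D=\T_-$ is the only maximizer of $U$. By convexity, $(1,\dots,1)$ is the only maximizer of $u$ on the face where the supervised coordinates equal one. Let $\hat z$ maximize $Z(z')$ over balanced labellings, and output $\hat\xi(\hat z)$.

With probability tending to one, $z$ is balanced and
\[
K^{-n'}Z(\hat z)\ge K^{-n'}Z(z)\ge e^{NK(U_*-o(1))}.
\]
Fix $\delta$ and let $\Gamma$ be the skeleton of $\hat z$. By \eqref{eq:unif} and \eqref{eq:cells},
\[
\frac1K\sum_{\omega\in\Gamma}u(a_\omega)\ge U_*-C\sqrt\delta-o(1).
\]
So, for all but a fraction $C\delta^{1/4}$ of the classes $\nu$, both inequalities in \eqref{eq:class} are tight to within $\delta^{1/4}$. Consider such a class, and a layer $A$ with $x_A(\T_-)>0$. We write $o_\delta(1)$ for quantities that vanish as $\delta\to0$.

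The second inequality forces $a^\nu=(1,\dots,1)-o_\delta(1)$. Put $x_\omega=\kappa_A\sum_{S\ni A}a_{\omega,S}m_S$, and let $x$ and $x_{\max}$ be the sum and the maximum of these numbers over the large cells of the class. The first inequality and the convexity of $\psi$ give
\[
\psi(x)-C\delta^{1/4}\le\sum_\omega\psi(x_\omega)\le x\,\frac{\psi(x_{\max})}{x_{\max}} .
\]
As $\psi(y)/y$ is strictly increasing, $x_{\max}=x_A(\T_-)-o_\delta(1)$. Thus one cell contains all but a fraction $o_\delta(1)$ of the examples of this class that $A$ sees.

Because $\hat z$ is balanced, two such cells cannot have the same new label when $\delta$ is small. So, after a permutation, $\hat z$ is wrong on a fraction $o_\delta(1)$ of the examples seen by $A$. Since $\hat z$ does not depend on $\delta$, this fraction tends to zero in probability. Lemma~\ref{lem:stab} and \eqref{eq:one} finish the proof. If $x_A(\T_-)=0$, the output in layer $A$ is zero and the claim is trivial.
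\end{proof}

\section{Proof of Theorem \ref{thm:alg}(b)}

We show that the oracle can answer every query knowing only the labelled data and the row sums $R_i=\sum_\mu\xi_{i\mu}$. The row sums cannot be omitted, since the mean of the examples depends on them.

We use the following fact twice. Let $X_j$ be signs that are conditionally independent given $Y$, and let $V$ take at most $e^H$ values. Then
\begin{equation}\label{eq:pinsker}
\sum_j\E\big(\E[X_j\mid Y,V]-\E[X_j\mid Y]\big)^2\le2\sum_jI(X_j;V\mid Y)\le2H .
\end{equation}
The first step is Pinsker's inequality. The second follows from conditional independence and the chain rule.

\subsection{The reference law}

Write $\T=\T_H$. We give the learner extra labelled examples, so that each class has exactly $\lceil(1+M^{-1/3})M_S\rceil$ examples in each $S\in\T$. This is possible with probability tending to one, and it does not change $x_A(\T)$.

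Let $\bar\xi$ be the posterior mean given these data. Let $\mathcal G$ be the $\sigma$-field generated by them and by all the $R_i$, and put $v=\E[\xi\mid\mathcal G]$. The rows of $v$ are independent. By \eqref{eq:pinsker} and symmetry in $\mu$,
\[
\E(v_{i\mu}-\bar\xi_{i\mu})^2\le2\log(K+1)/K .
\]
Hence $\E v_{i\mu}^2=q(x_A(\T))+o(1)$ for $i$ in layer $A$. Also $|\E v_{i\mu}v_{i\nu}|\le C\sqrt{\log K/K}$ for $\mu\ne\nu$.

Fix $S\notin\T$, so that $\sigma:=\sigma_S(\T)<1$. Put $\beta_\mu=(r_iv_{i\mu})_i$, where $i$ runs over the neurons that see $S$. By Hoeffding's inequality, with probability tending to one, for all $\mu\ne\nu$,
\begin{equation}\label{eq:beta}
\|\beta_\mu\|^2=(2\sigma+o(1))\log K,\qquad
|\langle\beta_\mu,\beta_\nu\rangle|\le K^{-1/4},\qquad
\|\beta_\mu\|_\infty\le r .
\end{equation}
We work on this $\mathcal G$-measurable event from now on.

Let $P_\mu$ be the law of independent signs $y_i$ with means $\beta_{i\mu}$. The reference law is $\bar P=K^{-1}\sum_\mu P_\mu$. We identify a query $\varphi$ with its multilinear extension, so that $P_\mu\varphi=\varphi(\beta_\mu)$. The next lemma is the only place where $\sigma<1$ is used.

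\begin{lemma}\label{lem:grad}
For every query $\varphi$, with $\bar g=K^{-1}\sum_\mu\nabla\varphi(\beta_\mu)$,
\[
\frac1K\sum_\mu\|\nabla\varphi(\beta_\mu)-\bar g\|^2\le K^{-c}\,\bar P\varphi .
\]
\end{lemma}

\begin{proof}
Take vectors $b_\mu$ with $\sum_\mu b_\mu=0$ and $\sum_\mu\|b_\mu\|^2=K$. Put
\[
X_\mu(y)=\sum_ib_{i\mu}\,\frac{y_i-\beta_{i\mu}}{1-\beta_{i\mu}^2}.
\]
Draw $\mu$ uniformly, and then $y$ from $P_\mu$. Since $\varphi^2\le\varphi$,
\[
\frac1K\sum_\mu\langle b_\mu,\nabla\varphi(\beta_\mu)\rangle=\E[\varphi(y)X_\mu(y)]
\le(\bar P\varphi)^{1/2}\,\big\|\E[X_\mu\mid y]\big\|_2 .
\]
By duality it suffices to prove that $\|\E[X_\mu\mid y]\|_2^2\le K^{-c}$.

\emph{Tilted laws.} Let $Q$ be the uniform law, and let $\Lambda_\mu=\prod_i(1+\beta_{i\mu}y_i)$ be the density of $P_\mu$. For a set $I$ of one, two or three labels, write
\[
\Big(\prod_{\nu\in I}\Lambda_\nu\Big)Q=c_IP_I,
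\]
where $P_I$ is a product probability. Multiplying out gives $c_I=\prod_i(1+\sum_{\nu<\nu'\in I}\beta_{i\nu}\beta_{i\nu'})$. By \eqref{eq:beta} and $Nr^4\le K^{-1/2}$, we get $c_I=1+O(K^{-1/4})$. Under $P_I$, the mean of $y_i$ is $\sum_{\nu\in I}\beta_{i\nu}+O(r^3)$.

Fix $\alpha\in(\sigma,1)$ and let $G_\mu=\{\Lambda_\mu\le K^\alpha\}$. Uniformly in $y$,
\[
\log\Lambda_\mu=\langle\beta_\mu,y\rangle-\tfrac12\|\beta_\mu\|^2+o(1).
\]
If $\mu\in I$, the $P_I$-mean of the right side is $(\sigma+o(1))\log K$. Hoeffding's inequality gives
\begin{equation}\label{eq:G}
P_I(G_\mu^c)\le K^{-c}\qquad(\mu\in I).
\end{equation}

Let $\bar\Lambda=K^{-1}\sum_\nu\Lambda_\nu$ and $B=\{\bar\Lambda<1/2\}$. Under $P_\mu$, consider the variable $K^{-1}\sum_{\nu\ne\mu}\Lambda_\nu1_{G_\nu}$, which is at most $\bar\Lambda$. By \eqref{eq:G} its mean is $1+O(K^{-c})$. Its second moment is at most $1+O(K^{-1/4})+O(K^{\alpha-1})$. Chebyshev's inequality gives $P_\mu(B)\le K^{-c}$ for every $\mu$.

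\emph{Truncation.} The $L^4(P_\mu)$ norm of $X_\mu$ is at most $C\|b_\mu\|$. By Cauchy--Schwarz, $X_\mu1_{G_\mu^c\cup B}$ has second moment at most $K^{-c}$, and so does its conditional mean given $y$.

The conditional mean of the remaining part is $1_{B^c}Y/\bar\Lambda$, where $Y=K^{-1}\sum_\mu\Lambda_\mu1_{G_\mu}X_\mu$. Its second moment under $\bar P=\bar\Lambda Q$ is at most $2\E_QY^2$.

\emph{Second moment.} The diagonal terms of $\E_QY^2$ add up to at most $CK^{\alpha-1}$. For $I=\{\mu,\nu\}$, the following estimates hold under $P_I$:
\begin{itemize}
\item the mean of $X_\mu$ is $\langle b_\mu,\beta_\nu\rangle+O(r^3\sqrt N)\|b_\mu\|$;
\item the covariance of $X_\mu$ and $X_\nu$ is $\langle b_\mu,b_\nu\rangle+O(r^2)\|b_\mu\|\|b_\nu\|$;
\item the $L^4$ norm of $X_\mu$ is at most $C\|b_\mu\|\sqrt{\log K}$.
\end{itemize}
Removing the indicators by \eqref{eq:G} and H\"older's inequality, we find
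\[
\E_Q[\Lambda_\mu\Lambda_\nu1_{G_\mu\cap G_\nu}X_\mu X_\nu]
=\langle b_\mu,b_\nu\rangle+\langle b_\mu,\beta_\nu\rangle\langle b_\nu,\beta_\mu\rangle
+O(K^{-c})\|b_\mu\|\|b_\nu\| .
\]
Now sum over $\mu\ne\nu$. The first terms add up to $-K$. By \eqref{eq:beta}, the Gram matrix of the $\beta_\nu$ has norm at most $CK^{3/4}$, so the second terms add up to at most $\sum_{\mu,\nu}\langle b_\mu,\beta_\nu\rangle^2\le CK^{7/4}$. The last terms add up to $O(K^{2-c})$. Dividing by $K^2$ proves the lemma.
\end{proof}

\subsection{Answering the queries}

Given $\mathcal G$, the rows $D_i=(\xi_{i\mu}-v_{i\mu})_\mu$ are independent and centered, and each has coordinate sum zero. Independent signs conditioned on their sum are negatively associated \cite{BBL}, so Hoeffding's bound applies to their nonnegative linear combinations. Splitting a vector $b$ into its positive and negative parts gives, for $p\ge2$,
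\[
\|\langle b,D_i\rangle\|_p\le C\sqrt p\,\|b\| .
\]
All $L^p$ norms in this subsection are conditional on $\mathcal G$.

Let $f$ be a polynomial that is affine in each row. Let $f_V$ be the tensor of its coefficients on the set of rows $V$. We claim that
\begin{equation}\label{eq:hyper}
\|f\|_p^2\le\sum_V(Cp^2)^{|V|}\,\|f_V\|_F^2 .
\end{equation}
We use the inequality $\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2$, valid for $p\ge2$ when $\E[Y\mid X]=0$ \cite{Rio}. Write $f=f_0+\sum_\mu f_\mu D_{i\mu}$, where $f_0$ and the $f_\mu$ do not involve row $i$. By this inequality, the bound on linear forms and Minkowski's inequality,
\[
\|f\|_p^2\le\|f_0\|_p^2+Cp^2\sum_\mu\|f_\mu\|_p^2 .
\]
Induction on the number of rows proves \eqref{eq:hyper}.

Fix a $\mathcal G$-measurable query $\varphi$ on $S$. Replacing it by $1-\varphi$ if necessary, assume that $\bar P\varphi\le1/2$. The difference between its true mean and $\bar P\varphi$ is
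\[
f=\frac1K\sum_\mu\ \sum_{V\ne\emptyset}\partial_V\varphi(\beta_\mu)\prod_{i\in V}r_iD_{i\mu}.
\]
Since $\sum_\mu D_{i\mu}=0$, we may replace $\nabla\varphi(\beta_\mu)$ by $\nabla\varphi(\beta_\mu)-\bar g$ in the linear terms, and then apply Lemma~\ref{lem:grad}. For the other terms we use Parseval's identity:
\[
\sum_V\big(\partial_V\varphi(\beta_\mu)\big)^2\prod_{i\in V}(1-\beta_{i\mu}^2)=P_\mu\varphi^2\le P_\mu\varphi .
\]
If $p^2r^2$ is small enough, \eqref{eq:hyper} and \eqref{eq:orders} give
\[
\|f\|_p^2\le C\big(p^2r^2K^{-c}+p^4r^4\big)\frac{\bar P\varphi}K
\le C\big(p^2K^{-c}+p^4r^2\big)\frac{\bar P\varphi}n .
\]
Take $p=K^{2c_1}$ and $n_*=K^{c_1}n$, with $c_1>0$ small enough. By Markov's inequality, with conditional probability at least $1-e^{-p}$,
\begin{equation}\label{eq:tol}
|f|\le e\|f\|_p\le\tfrac1{10}\sqrt{\bar P\varphi/n_*}.
\end{equation}
On this event, $\bar P\varphi$ is an admissible answer. Indeed, if $\bar P\varphi\le1/n_*$ then $|f|\le1/n_*$. Otherwise $|f|\le\bar P\varphi/10$, so the true mean $p_0$ satisfies $p_0(1-p_0)\ge0.4\,\bar P\varphi$.

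Let the oracle return $\bar P\varphi$ whenever this is admissible, and the true mean otherwise. Consider the run of the learner in which every answer is $\bar P\varphi$. Its queries are $\mathcal G$-measurable. If there are at most $\exp(K^{c_1})$ of them, then \eqref{eq:tol} holds for all of them with probability tending to one. The real run then coincides with this one.

So, up to an error $o(1)$, we may assume that the output is $\mathcal G$-measurable. After its optimal permutation $\pi$, the output in layer $A$ is a function of the labelled data and of the pair $(R,\pi)$. This pair takes at most $(K+1)^{CN}K!=e^{o(NK)}$ values. Given the labelled data, the entries of $\xi$ are independent. By \eqref{eq:pinsker}, knowing $(R,\pi)$ lowers their average posterior variance by $o(1)$. By \eqref{eq:one}, $\err_A\ge1-q(x_A(\T))-o(1)$. This proves Theorem~\ref{thm:alg}(b), with $c=c_1$.\qed

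\section{Proof of Theorem \ref{thm:ring}}\label{app:ring}

For a family $\T$ of datasets of the ring, put $\T_t=\{S:(S,t)\in\T\}$. Then
\begin{equation}\label{eq:ringx}
x_{A,t}=\frac1w\sum_{j=0}^{w-1}x_A(\T_{t-j}),\qquad
\sigma_{S,t}=\frac1{2w}\sum_{A\in S}\lambda_A\kappa_A\sum_{j=0}^{w-1}q(x_{A,t+j}).
\end{equation}

\emph{The statistical limit.} Without the clean layer, the convexity of $\psi$ shows that the potential of the ring is at most $w^{-1}\sum_tU(\T_t)$, with equality when $\T_t$ is constant. Its unique maximizer is therefore $\T_t\equiv\T_*$. Moreover its Hebbian family is empty, and all $\sigma_{S,t}$ vanish there. Theorems~\ref{thm:it} and~\ref{thm:alg}(b) give part (a).

The clean layer raises this upper bound by at most $\sum_Sm_S$, the cost of the labels that it reveals. The maximum is still at least $LU(\T_*)/w$. So the largest maximizer has $\T_t\ne\T_*$ at no more than $w\Delta^{-1}\sum_Sm_S$ positions. Each of them affects $x_{A,t}$ at $w$ positions. Theorem~\ref{thm:it} gives the last claim of part (b).

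\emph{The wave on the line.} Use \eqref{eq:ringx} with $t\in\mathbb Z$. Let $\mathcal C$ be the smallest subset of $\T_*\times\mathbb Z$ that contains all its points with $t\le0$, and all its points with $\sigma_{S,t}(\mathcal C)>1$. We claim that $\mathcal C=\T_*\times\mathbb Z$.

The translate of $\mathcal C$ by one step to the right has the same two properties, so it contains $\mathcal C$. Hence $\mathcal C=\{(S,t):t\le t_S\}$ for some fronts $t_S\in[0,\infty]$. Suppose that $\mathcal F=\{S\in\T_*:t_S<\infty\}$ is not empty, and put
\[
d_{A,t}=x_{A,t-1}-x_{A,t}=\frac{\kappa_A}w\sum_{S\in\mathcal F,\,S\ni A}m_S\,1\{t_S<t\le t_S+w\}.
\]
Far to the left $x_{A,t}=x_A(\T_*)$, and far to the right $x_{A,t}=x_A(\T_*\setminus\mathcal F)$. Telescoping gives
\begin{equation}\label{eq:tel}
\sum_{A,t}\lambda_A\big[\psi(x_{A,t}+d_{A,t})-\psi(x_{A,t})\big]-\sum_{S\in\mathcal F}m_S
=U(\T_*)-U(\T_*\setminus\mathcal F)\ge\Delta .
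\end{equation}
On the other hand, $\psi(x+d)-\psi(x)\le q(x)d/2+d^2/4$. The first-order terms add up to $\sum_{S\in\mathcal F}m_S\,\sigma_{S,t_S+1}$. This is at most $\sum_{S\in\mathcal F}m_S$, because $(S,t_S+1)\notin\mathcal C$. Moreover $d_{A,t}\le x_A(\T_*)/w$ and $\sum_td_{A,t}\le x_A(\T_*)$. So the left side of \eqref{eq:tel} is at most
\[
\frac1{4w}\sum_A\lambda_Ax_A(\T_*)^2,
\]
which contradicts \eqref{eq:w}. This proves the claim.

\emph{Back to the ring.} Place the clean layer at the positions $-w+2,\dots,0$, and extend the Hebbian family $\T_H$ of the ring periodically to $\mathbb Z$. This extension contains every point at which $\sigma_{S,t}>1$. Now add all the points with $t\le0$. For $t\ge1$, the value $\sigma_{S,t}$ depends only on positions at least $-w+2$, so it is unchanged. By monotonicity the enlarged set contains $\mathcal C$.

Hence $\T_H$ contains $(S,t)$ for every $S\in\T_*$ and every position $t$. Theorem~\ref{thm:alg}(a) completes the proof.\qed

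\end{document}
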